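# Do Locally Optimal Cells Fit Together? Second-Order Asymptotics of Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias-variance trade-off prescribes an optimal cell at each point of the covariate space. This paper determines the cost of making these cells fit together. With $h=n^{-1/(d+2)}$, the optimal excess mean integrated squared error (MISE) is $Kh^2$ to first order. The next term depends on a directed graph that records which optimal side lengths vary with which covariates. If the graph has no cycle, the term is $O(h^4)$. If its shortest cycle has length $g$, the term is of exact order $h^3$ for trees, and of exact order $h^{2+2g/(g+2)}$ for arbitrary rectangular partitions. With a scalar outcome the possible values of $g$ are exactly 2 and 3. The main tool is a quantitative version of Keller's theorem on cube tilings.

**Keywords:** Regression Trees; Partitioning Estimators; Second-Order Efficiency; Tilings.
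**JEL codes:** C14; C38.

## 1 Introduction

A regression tree can use cells of different sizes and shapes in different places. Mohlin (2018) studies how the optimal cell at a point depends on the noise, the design density and the slope of the regression function there. Such a calculation treats one cell at a time. A tree has to follow all the prescriptions at once, without gaps or overlaps. This paper asks how closely that can be done, and whether it can be done better by a rectangular partition that is not a tree.

In one dimension intervals can simply be laid end to end. In two dimensions, suppose that the optimal width depends only on $x_1$. Then one can cut strips of the right width, and cut each strip into cells of the right height. But if the width depends on $x_2$ and the height on $x_1$, neither coordinate can be cut first.

In general, draw an arrow $j\to k$ when the optimal $k$th side depends on $x_j$, and let $g$ be the length of the shortest cycle. Consider an analytic model with a scalar outcome and non-vanishing partial derivatives. The best excess MISE differs from its leading term $Kh^2$, where $h=n^{-1/(d+2)}$, by the following amounts, and there are no other cases.

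| | Best tree | Best rectangular partition |
|---|---|---|
| no cycle | $O(h^4)$ | $O(h^4)$ |
| $g=3$ | $\asymp h^3$ | $\asymp h^{16/5}$ |
| $g=2$ | $\asymp h^3$ | $\asymp h^3$ |

The last row is the typical one. It says that the cost of assembling the cells dominates all the usual Taylor remainders, and that no rectangular partition avoids it. In the middle row, being a tree carries a cost of its own.

The closest earlier results concern the leading term. Cohen and Mirebeau (2009) study approximation on adapted rectangles, and Babenko, Leskevich and Mirebeau (2011) obtain sharp first-order constants for such partitions in every dimension. The constant $K$ is the statistical counterpart of theirs, and I do not claim it as new. Cattaneo and Farrell (2013) give first-order expansions for partitions that are not locally adapted. Tan, Agarwal and Yu (2022) and Xu, Ghosh and Tan (2026) obtain rates for trees, up to constant or logarithmic factors. Trees and rectangular partitions have also been compared through the number of cells needed to refine a given partition into a tree (Hershberger, Suri and Tóth 2005; Chatterjee and Goswami 2021). For the smooth models studied here the two classes agree to first order, including the constant. I know of no earlier determination of the second-order term for either class when $d\ge2$.

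## 2 Model

### 2.1 Data

The training set consists of $n$ independent copies of $(X,Y)$. The covariate $X$ has density $f$ on a compact box $\mathcal X\subset\mathbb R^d$. Write $m(x)=\mathbb E[Y|X=x]$ and $\sigma^2(x)=\mathbb E[|Y-m(x)|^2\,|X=x]$. The following is assumed throughout.

**Assumption 1** *On $\mathcal X$, $m$ is $C^3$, $f$ and $\sigma^2$ are $C^2$, and $f$, $\sigma^2$ and $|\partial_1m|,\dots,|\partial_dm|$ are strictly positive.*

### 2.2 Trees

A *cell* is a box $C=\prod_jC_j$ with $C_j=[\alpha_j(C),\omega_j(C))$. Its side lengths are $\ell_j(C)$ and its volume is $|C|$. A *categorization* $\mathcal C$ is a finite partition of $\mathcal X$ into cells, ignoring the upper faces of $\mathcal X$. The symbols $\alpha_j(x)$ and $\ell_j(x)$ refer to the cell that contains $x$. A categorization is a *tree* if it is obtained by repeatedly splitting one cell in two along one coordinate.

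As in Mohlin (2018), a categorization is *feasible* if the probability of each cell is at least $\rho$ times that of any other. The number $\rho>0$ is fixed, and small enough to satisfy (2) below.

### 2.3 Prediction Error and Optimality

The prediction $\hat Y(x)$ is the sample mean in the cell of $x$, or the overall sample mean $\bar Y$ if that cell is empty. The excess MISE is

$$R_n(\mathcal C)=\mathbb E|Y-\hat Y(X)|^2-\mathbb E\,\sigma^2(X),$$

where $(X,Y)$ is a new observation. Let $R_n^{\rm tree}$ and $R_n^{\rm rect}$ be its infima over feasible trees and over all feasible categorizations. The categorization may depend on $n$ and on the distribution, but not on the sample.

The constants $c_d,c_d'>0$, and those implicit in $\lesssim$, depend only on $d$. The constants in $O(\cdot)$ and $\asymp$ may depend on anything that is fixed before $n\to\infty$, but not on the categorization.

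## 3 Results

### 3.1 Preliminary Results

Put $h=n^{-1/(d+2)}$ and

$$\lambda=\Big(\frac{6\sigma^2\prod_j|\partial_jm|}{f}\Big)^{\frac1{d+2}},\qquad a_j=\frac{\lambda}{|\partial_jm|},\qquad e=\frac{f\lambda^2}{12},\qquad K=(d+2)\int_{\mathcal X}e .$$

To leading order, a cell with sides $\ell_j=u_jha_j$ contributes, per unit volume,

$$\frac f{12}\sum_j|\partial_jm|^2\ell_j^2+\frac{\sigma^2}{n\prod_j\ell_j}=h^2e\Big(\sum_ju_j^2+\frac2{\prod_ju_j}\Big).\tag{1}$$

This is smallest when all $u_j=1$, so the *locally optimal cell* at $x$ has sides $ha_j(x)$. Let $a_{\min}$ and $a_{\max}$ be the extremes of $a_j(x)$ over $j$ and $x$. We require

$$\rho\le\frac{\min f}{\max f}\Big(\frac{a_{\min}}{4a_{\max}}\Big)^d.\tag{2}$$

The *misfit* of a categorization is the function $\Delta$ whose value on a cell $C$ with centre $c$ is

$$\Delta=\min\Big\{1,\ \max_j\Big|\frac{\ell_j(C)}{ha_j(c)}-1\Big|\Big\}.$$

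The first lemma reduces the statistical problem to a geometric one.

**Lemma 1** **(a)** *If $\mathcal C$ is feasible and $R_n(\mathcal C)\le(K+1)h^2$, then*
$$R_n(\mathcal C)-Kh^2\ge h^2\int e\Delta^2-O(h^4).$$

**(b)** *If all sides of all cells lie in $[ha_{\min}/2,\,2ha_{\max}]$, then $\mathcal C$ is feasible and*
$$R_n(\mathcal C)-Kh^2\le c_d'h^2\int e\Delta^2+O\big(h^2|\{\Delta>1/2\}|\big)+O(h^4).$$

Keller (1930) proved that in a tiling of space by translates of the unit cube, any two cubes differ by a non-zero integer in some coordinate. The second lemma shows what remains of this integrality when the tiles are arbitrary boxes. Let $\|t\|$ be the distance from $t$ to the nearest integer.

**Lemma 2** *Let a box in $\mathbb R^g$ be partitioned into finitely many cells. Let $w_1,\dots,w_g>0$, and let $x,y$ be points of the box with $x_j<y_j$ for all $j$. Then*

$$\prod_{j=1}^g\Big\|\frac{\alpha_j(y)-\alpha_j(x)}{w_j}\Big\|\le c_g'\,\Xi(x,y),$$

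*where, with $T$ ranging over the non-empty subsets of $\{1,\dots,g\}$,*

$$\Xi(x,y)=\sum_C\sum_T\prod_{j\in T}\Big(\Big\|\frac{\ell_j(C)}{w_j}\Big\|\,1\{x_j<\omega_j(C)\le y_j\}\Big)\prod_{j\notin T}\big(1\{x_j\in C_j\}+1\{y_j\in C_j\}\big).$$

Only cells along the edges of the box spanned by $x$ and $y$ enter $\Xi$ linearly. All others enter through a product of at least two errors. This matches the quadratic loss in Lemma 1.

### 3.2 MISE-Optimal Trees and Categorizations

For $j\neq k$, let

$$A_{jk}(x)=a_j(x)\,|\partial_j\log a_k(x)|.$$

Thus $hA_{jk}$ is, to first order, the relative change in the optimal $k$th side when one moves one cell in direction $j$. A *cycle* is a sequence $j_1\to\dots\to j_g\to j_1$ of $g\ge2$ distinct coordinates. Its *strength* at $x$ is the smallest value of $A_{jk}(x)$ over its arrows $j\to k$. Let $\Gamma(x)$ be the greatest strength of any cycle, and $\Gamma_2(x)$ the greatest strength of a cycle of length two. Both are zero if $d=1$.

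At order $h^3$, trees pay for all cycles, while general categorizations pay only for those of length two.

**Theorem 1** *As $n\to\infty$,*

$$c_d\int e\,\Gamma-o(1)\ \le\ \frac{R_n^{\rm tree}-Kh^2}{h^3}\ \le\ c_d'\int e\,\Gamma+o(1),$$

$$c_d\int e\,\Gamma_2-o(1)\ \le\ \frac{R_n^{\rm rect}-Kh^2}{h^3}\ \le\ c_d'\int e\,\Gamma_2+o(1).$$

Longer cycles also impose a cost on general categorizations, but at a smaller order. Let $G$ be the graph with an arrow $j\to k$ whenever $A_{jk}$ is not identically zero. Let $g$ be the length of its shortest cycle, with $g=\infty$ if there is none.

**Assumption 2** *If $g<\infty$, some cycle of length $g$ has positive strength at some point.*

This is automatic when $m$, $f$ and $\sigma^2$ are analytic, since each $A_{jk}$ is then either identically zero or positive on a dense open set.

**Theorem 2** *Suppose that Assumption 2 holds. If $g<\infty$, then*

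$$R_n^{\rm tree}-Kh^2\asymp h^3,\qquad R_n^{\rm rect}-Kh^2\asymp h^{2+\frac{2g}{g+2}}.$$

*If $g=\infty$, both differences are $O(h^4)$.*

It follows that the local formula describes the cells of an optimal tree with only limited accuracy.

**Corollary 1** *Suppose that Assumption 2 holds and $g<\infty$. Feasible trees with excess MISE $R_n^{\rm tree}+O(h^4)$ have $(\int\Delta^2)^{1/2}\asymp h^{1/2}$. Feasible categorizations with excess MISE $R_n^{\rm rect}+O(h^4)$ have $(\int\Delta^2)^{1/2}\asymp h^{g/(g+2)}$.*

### 3.3 Which Cases Occur

The functions $a_j$ are not arbitrary, because their ratios come from a gradient.

**Theorem 3** *For a scalar outcome under Assumption 2, $g\in\{2,3,\infty\}$. For every $d\ge3$, each of these values occurs in an analytic model.*

**Example 1** Let $f$ and $\sigma^2$ be constant and $m(x)=\sum_jm_j(x_j)$, with $d\ge2$. Then $A_{jk}=\lambda|m_j''|/((d+2)m_j'^2)$ for all $k\ne j$. Both $\Gamma$ and $\Gamma_2$ equal the second largest of these $d$ numbers. Hence $g=2$ if at least two components are non-linear, and $g=\infty$ otherwise.

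**Example 2** Let $X$ be uniform on $[0,1]\times[2,3]\times[4,5]$. Put $s=x_1-x_2$, $t=x_2-x_3$, $Q=s^2+st+t^2$, and

$$m=\frac12\log Q+\frac1{\sqrt3}\arctan\frac{s+2t}{\sqrt3\,s},\qquad\sigma^2=\frac1{6Q^2|st(s+t)|}.$$

Differentiation gives $\nabla m=(x_1-x_2,\ x_2-x_3,\ x_3-x_1)/Q$. Therefore $\lambda=1/Q$ and

$$a_1=|x_1-x_2|^{-1},\qquad a_2=|x_2-x_3|^{-1},\qquad a_3=|x_3-x_1|^{-1}.$$

The graph $G$ is a cycle of length three. The leading term is $Kn^{-2/5}$. The next term is of order $n^{-3/5}$ for the best tree and $n^{-16/25}$ for the best categorization.

**Remark 1** The case $g=3$ is destroyed by small perturbations, but the advantage over trees is not. The integrals in Theorem 1 depend continuously on the model, and in Example 2 we have $\Gamma_2=0<\Gamma$. So, for any prescribed factor, there is an open set of models in which the second-order term for trees is larger by at least that factor.

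## 4 Discussion

When $d=1$ the optimal width is $ha_1=(6\sigma^2/(nfm'^2))^{1/3}$. This is formula (13) of Mohlin (2018), with the squared relative distance to the centre of the cell replaced by its average, $1/12$. The rate $n^{-2/3}$ stated there is the MISE rate for $d=1$. In higher dimensions bias depends on side lengths rather than on volume, which gives the familiar $n^{-2/(d+2)}$.

The exponents in Theorem 2 can be understood by dividing $\mathcal X$ into blocks of side $L$, each with its own grid, as is usual in first-order theory. Ignoring the variation of the $a_j$ within a block costs $L^2$ in mean squared misfit. If each block must hold a whole number of cells, rounding costs a further $(h/L)^2$. The best total is of order $h$.

A general categorization can avoid the rounding by letting each block end wherever its own grid happens to end. The blocks then collide or leave gaps, but only where block faces in at least $g$ directions meet. Repairing these places costs $(h/L)^g$, and the best total becomes $h^{2g/(g+2)}$. The lower bounds show that no other arrangement improves on these orders.

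Locally adaptive kernel estimators face no such cost, because bandwidths at different points can be chosen independently.

## 5 Vector Outcomes / Classification

Let $Y$ take values in $\mathbb R^q$. Read $|\cdot|$ as the Euclidean norm and variance as total variance. If $Y$ is the indicator vector of a class label, this is the estimation of class probabilities under squared loss.

The outcome enters Theorems 1 and 2 only through Lemma 1, whose proof applies as written. Both theorems and Corollary 1 therefore remain true. The restriction in Theorem 3 disappears, and every exponent in Theorem 2 occurs.

**Theorem 4** *For each $d\ge2$ there is an analytic model with $2d+1$ classes in which $g=d$.*

## 6 Conclusion

Locally optimal cells fit together up to ordinary Taylor remainders when their side lengths depend on the covariates in an acyclic way. Otherwise there is a larger cost, whose order has been found both for trees and for general rectangular partitions. Theorem 1 identifies the coefficient of $h^3$ only up to factors that depend on $d$. Its exact value remains open, as does the case in which a partial derivative of $m$ vanishes somewhere.

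## 7 Appendix

Throughout, $n$ is sufficiently large, and $\operatorname{av}_U$ denotes the average over $U$ with respect to volume.

### 7.1 Proofs: Preliminaries

**Proof of Lemma 1.** Let $C$ have probability $p$, mean outcome $\mu$, and $N\sim Bin(n,p)$ observations. Conditioning on $N$, as in Lemma 2 of Mohlin (2018), shows that its contribution to $R_n$ is

$$R(C)=p\,Var(m(X)|C)+p\,Var(Y|C)\,\mathbb E[N^{-1};N>0]+p\Pr(N=0)\,\mathbb E[|\bar Y-\mu|^2\,|N=0].$$

The Cauchy–Schwarz inequality and the bound $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$ give

$$\frac{\Pr(N>0)^2}{np}\le\mathbb E[N^{-1};N>0]\le\frac1{np}+\frac3{(np)^2}.\tag{3}$$

Let $C$ have centre $c$ and diameter $\delta$. In a Taylor expansion about $c$ the odd terms integrate to zero, so

$$p\,Var(m(X)|C)=|C|\Big(\frac{f(c)}{12}\sum_j|\partial_jm(c)|^2\ell_j^2+O(\delta^4)\Big).\tag{4}$$

For $\delta$ below some fixed $\delta_0$, this is at least a constant times $\delta^2|C|$. The same bound holds for larger cells with another constant. Indeed, they can be cut into congruent boxes with diameter in $[\delta_0/2,\delta_0]$, and refinement does not increase the total of the left side of (4).

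Suppose that $\delta=O(h)$ and $1/p=O(h^{-d})$. Then $1/(np)=O(h^2)$, the empty-cell term is $O(h^4|C|)$, and $Var(Y|C)=\sigma^2(c)+O(h^2)$. Also $|C|e(c)=\int_Ce+O(h^2|C|)$. With $u_j=\ell_j/(ha_j(c))$, equations (1), (3) and (4) yield

$$R(C)=h^2\big(d+2+V(u)\big)\int_Ce+O(h^4|C|),\qquad V(u)=\sum_ju_j^2+\frac2{\prod_ju_j}-d-2.\tag{5}$$

Part (b) follows. Feasibility holds by (2), $V\lesssim\Delta^2$ when $\Delta\le1/2$, and $V=O(1)$ otherwise.

For (a), let $k$ be the number of cells, so that $\rho/k\le p\le1/(\rho k)$ for each cell. Suppose that $k>n$. Then $\Pr(N=0)$ is bounded away from zero, and

$$R(C)\ge\Pr(N=0)\int_C\big|m-\mathbb E[Y|X\notin C]\big|^2f.$$

Since $\mathbb E[Y|X\notin C]=\mathbb EY+O(1/n)$ and $m$ is not constant, $R_n$ is bounded away from zero, contrary to hypothesis. So $k\le n$ and $np\ge\rho$. By (3), each $R(C)$ is then at least a constant times $1/n$. Hence $k=O(nh^2)=O(h^{-d})$, and $1/p=O(h^{-d})$ for every cell.

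For a sufficiently large fixed $M$, cells with $\delta>Mh$ have $R(C)\ge(d+3)h^2\int_Ce$ from the bias alone. For all other cells (5) applies, and

$$V(u)\ge\sum_j(u_j^2-1-2\log u_j)\ge\sum_j(u_j-1)^2\ge\Delta^2.$$

Summing over cells proves (a). ■

**Proof of Lemma 2.** Summing a product of periodic functions over the tiles is a device from the proofs of the integer-rectangle theorem (de Bruijn 1969; Wagon 1987). Here we keep track of the error terms.

Let $F_j(t)=\|(t-\alpha_j(x))/w_j\|$. For a right-continuous step function $\phi$, put

$$\Lambda_j\phi=\sum_{x_j<t\le y_j}F_j(t)\big(\phi(t)-\phi(t-)\big).$$

This linear functional vanishes on constants. For $C_j=[\alpha,\omega)$,

$$\Lambda_j1_{C_j}=F_j(\alpha)\big(1\{y_j\in C_j\}-1\{x_j\in C_j\}\big)+\big(F_j(\alpha)-F_j(\omega)\big)1\{x_j<\omega\le y_j\}.\tag{6}$$

Moreover $0\le F_j\le1$ and $|F_j(\alpha)-F_j(\omega)|\le\|\ell_j(C)/w_j\|$.

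For $J\subseteq\{1,\dots,g\}$, let $y^J$ have coordinates $y_j$ for $j\in J$ and $x_j$ otherwise. Fix a non-empty $J$. In the identity $\sum_C\prod_j1_{C_j}(t_j)=1$, set $t_j=x_j$ for $j\notin J$ and apply $\Lambda_j$ for each $j\in J$. The result is zero. Expand it using (6). The terms that use only the first summand of (6) add up to

$$\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\prod_{j\in J}F_j\big(\alpha_j(y^{J'})\big),$$

and the remaining terms have total absolute value at most $\Xi$. The term $J'=\emptyset$ vanishes. Writing $\pi_J=\prod_{j\in J}F_j(\alpha_j(y^J))$, we obtain

$$\pi_J\le\Xi+\sum_{\emptyset\ne J'\subsetneq J}\pi_{J'}.$$

Induction on $|J|$ completes the proof. ■

### 7.2 Proofs: Lower Bounds

**Lemma 3** *Let $x^\circ$ be an interior point of $\mathcal X$ at which a cycle on a set $S$ of $g$ coordinates has strength $\gamma>0$. For every sufficiently small cube $U$ centred at $x^\circ$, the following hold for all large $n$.*

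**(a)** *Every tree has $\operatorname{av}_U\Delta^2\gtrsim\gamma h$.*

**(b)** *Suppose that $A_{jk}(x^\circ)=0$ for all distinct $j,k\in S$ such that $j\to k$ is not an arrow of the cycle. Then every categorization has $\operatorname{av}_U\Delta^2\gtrsim(\gamma h)^{2g/(g+2)}$.*

**Proof of Lemma 3.** *Normalisation.* Evaluating $a_j$ at another point of the cell, instead of its centre, changes $\Delta$ by $O(h)$. This is because either the cell has diameter $O(h)$, or both values equal one.

Replace each coordinate $x_j$ by $\int_{x_j^\circ}^{x_j}dt/a_j(x_1^\circ,\dots,t,\dots,x_d^\circ)$, and multiply $a_j$ by the derivative of this map. Boxes and trees are preserved. For the reason just given, $\Delta$ changes by $O(h)$, which is negligible. Averages of non-negative functions over a small $U$ change by a factor of at most two. We may therefore assume that $U$ is a small box around $x^\circ$ and that the functions $b_k=1/a_k$ satisfy

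$$b_k(x^\circ)=1,\qquad\partial_kb_k(x^\circ)=0,\qquad|\partial_jb_k(x^\circ)|=A_{jk}(x^\circ)\quad(j\neq k),\qquad\tfrac12\le b_k\le2\text{ on }U.$$

Call a cell *good* if $\Delta<1/2$ on it, and *bad* otherwise. Let $\theta_k(x)=(x_k-\alpha_k(x))/\ell_k(x)$ on good cells and $\theta_k=0$ on bad cells. As a map into $\mathbb R/\mathbb Z$, $\theta_k$ is continuous and piecewise linear along every line in direction $k$. On $U$,

$$|h\,\partial_k\theta_k-b_k|\lesssim\Delta+O(h).\tag{7}$$

**(a)** Take $U$ so small that, for each arrow $j\to k$ of the cycle, $|\partial_jb_k|$ stays within a factor of two of $A_{jk}(x^\circ)$. Let $r=\sqrt{h/\gamma}$. Descend the tree, stopping at the first node that has a side of length at most $r$ in a direction in $S$, or at a leaf. The stopped nodes partition $\mathcal X$. A leaf with no such side has $\Delta=1$.

Any other stopped node $B$ has exactly one such direction $k$, since a split shortens only one side. Let $w\le r$ be the length of that side, and let $j$ precede $k$ in the cycle. The $j$th side of $B$ is longer than $r$. Cut $B$ into *bricks* that have the full $k$th side $B_k$, a $j$th side of length in $[r,2r]$, and other sides of length at most $2r$.

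Consider a brick inside $U$, and put $\psi=h^{-1}\int_{B_k}b_k\,dx_k$, a function of the other coordinates. A segment across $B$ in direction $k$ crosses whole cells, so $\int_{B_k}\partial_k\theta_k\,dx_k$ is an integer. Averaging (7) over the brick gives

$$\operatorname{av}\|\psi\|\lesssim\frac wh\big(\operatorname{av}\Delta+O(h)\big).$$

On the other hand, $\psi$ is monotone in $x_j$, with speed within a factor of two of $A_{jk}(x^\circ)w/h\ge\gamma w/h$. The average of $\|\cdot\|$ over an interval of length $z$ is $\gtrsim\min\{1,z\}$. Hence

$$\operatorname{av}\|\psi\|\gtrsim\min\{1,\gamma wr/h\}=\gamma wr/h.$$

So $\operatorname{av}\Delta\gtrsim\gamma r=\sqrt{\gamma h}$ on the brick. Bricks that cross the boundary of $U$ have total volume $O(r)$. Thus $\operatorname{av}_U\Delta\gtrsim\sqrt{\gamma h}$, and Jensen's inequality gives (a).

**(b)** Let $\xi_j=1/A_{jk}(x^\circ)\le1/\gamma$ for each arrow $j\to k$ of the cycle, and $\xi_j=0$ for $j\notin S$. For $k\in S$ put $\beta_k=\sum_{j\ne k}\xi_j\partial_jb_k$. At $x^\circ$ exactly one of the numbers $\xi_j\partial_jb_k$, $1\le j\le d$, is non-zero, and it equals $\pm1$. We can therefore take $U$ so small that, for $k\in S$,

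$$\sum_j\xi_j\sup_U|\partial_jb_k|\le2,\qquad\tfrac12\le|\beta_k|\le2\text{ on }U.\tag{8}$$

Let $\kappa\in(0,1)$ be a small number depending only on $d$. Put

$$r=\kappa(\gamma h)^{g/(g+2)},\qquad v=r\xi,$$

so that $r\to0$ and $h/r\to0$. We assume that $\operatorname{av}_U\Delta^2\le\kappa^2r^2$ for infinitely many $n$, and derive a contradiction.

Let $U'$ be the box concentric with $U$ and with half its side lengths. Replace each cell by its intersection with $U$, keeping its value of $\Delta$. This does not alter good cells within distance $O(r)$ of $U'$. For $x\in U'$, let $y=x+v$, $w_k=ha_k(x)$, and

$$\Pi(x)=\prod_{k\in S}\Big\|\frac{\alpha_k(y)-\alpha_k(x)}{w_k}\Big\|.$$

*Step 1: an upper bound on the average of $\Pi$.* Apply Lemma 2 in the slice through $x$ spanned by the directions in $S$. A cell contributes to $\Xi$ only if its closure meets the box spanned by $x$ and $y$. For such a cell, with misfit $\Delta_C$, and for $j\in S$,

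$$\|\ell_j(C)/w_j\|\lesssim\frac{\ell_j(C)}h(\Delta_C+r).$$

For a good cell this holds because $\ell_j\ge h/4$ and, by (8), $|\ell_j/w_j-1|\lesssim\Delta_C+r$. For a bad cell it follows from $\|t\|\le t$.

For given $C$ and $T$, the indicators in $\Xi$, together with the condition that $C$ meets the slice, integrate over $x$ to at most $2^g|C|\prod_{j\in T}v_j/\ell_j(C)$. Since $v_j\le r/\gamma$,

$$\operatorname{av}_{U'}\Pi\lesssim\sum_{t=1}^g\Big(\frac r{\gamma h}\Big)^t\operatorname{av}_U(\Delta+r)^t\lesssim\frac{r^2}{\gamma h}+\frac{r^{g+2}}{(\gamma h)^g}\le2\kappa^2.\tag{9}$$

Here we used $\operatorname{av}_U(\Delta+r)\le2r$, and $\operatorname{av}_U(\Delta+r)^t\lesssim r^2$ for $t\ge2$.

*Step 2: a lower bound on the average of $\Pi$.* For $k\in S$ define, modulo one,

$$\varphi_k(x)=\theta_k(x+v)-\theta_k(x)-v_kb_k(x)/h.$$

On good cells $\alpha_k(x)=x_k-\theta_k(x)\ell_k(x)$, with $0\le\theta_k<1$. Therefore

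$$\Big|\Pi(x)-\prod_{k\in S}\|\varphi_k(x)\|\Big|\lesssim\Delta(x)+\Delta(y)+r.\tag{10}$$

If either cell is bad, (10) is trivial. The average of its right side tends to zero.

By (7) and a Taylor expansion of $b_k(x+v)$,

$$|h\,\partial_k\varphi_k-r\beta_k|\lesssim\Delta(x)+\Delta(y)+o(r).\tag{11}$$

Let $\tau=1/(48g)$. Choose a continuous $\chi:\mathbb R/\mathbb Z\to[0,1]$ that equals one where $\|t\|\le\tau$ and has mean $3\tau$. Then $\chi-3\tau$ has a bounded periodic primitive. Since $\varphi_k$ is continuous and piecewise smooth along lines in direction $k$, integration along these lines gives

$$\operatorname{av}_{U'}\big[(\chi(\varphi_k)-3\tau)\,h\,\partial_k\varphi_k\big]=O(h)=o(r).$$

Substitute (11), use $\operatorname{av}_U\Delta\le\kappa r$, and divide by $r$:

$$\big|\operatorname{av}_{U'}[(\chi(\varphi_k)-3\tau)\beta_k]\big|\lesssim\kappa+o(1).$$

By (8), $\beta_k$ has constant sign, and it follows that $\operatorname{av}_{U'}\chi(\varphi_k)\le12\tau+c_d'\kappa+o(1)$. For small $\kappa$ this is at most $1/(2g)$. So on at least half of $U'$ we have $\|\varphi_k\|>\tau$ for all $k\in S$ at once. By (10),

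$$\operatorname{av}_{U'}\Pi\ge\tau^g/2-o(1).$$

This contradicts (9) when $\kappa$ is small enough. ■

### 7.3 Proofs: Constructions

For a positive Lipschitz function $a$ on an interval $J$, the *grid of $a$* divides $J$ into $\lceil\int_Jdt/(ha)\rceil$ intervals with equal values of $\int dt/a$. Each has length $\ell\le h\sup a$, and at each of its points $t$,

$$\Big|\frac{\ell}{ha(t)}-1\Big|\le\frac{h\sup_Ja}{|J|}+O(h).\tag{12}$$

In the next lemma $B=\prod_kB_k\subseteq\mathcal X$ is a box, which may depend on $n$. Each $\tilde a_k$ is obtained from $a_k$ by fixing some (possibly none) of its arguments at the centre of $B$. The graph $\tilde G$ has an arrow $j\to k$, for $j\ne k$, if $\tilde a_k$ depends on $x_j$. We suppose that $\varepsilon=\max_kh\sup_B\tilde a_k/|B_k|$ tends to zero.

**Lemma 4** **(a)** *If $\tilde G$ has no cycle, there is a tree on $B$ in which each cell, with centre $c$, satisfies $|\ell_k/(h\tilde a_k(c))-1|\le\varepsilon+O(h)$ for all $k$.*

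**(b)** *Suppose that $\tilde G$ has no cycle shorter than $g$. Let $L\le\min_k|B_k|$ and $h/L\to0$. There is a categorization of $B$ with $|\ell_k/(h\tilde a_k(c))-1|\le\varepsilon+O(L)$ for all $k$, except on cells of total volume $O((h/L)^g|B|)$.*

*In both cases all sides lie in $[ha_{\min}/2,\,2ha_{\max}]$.*

**Proof of Lemma 4.** **(a)** Number the coordinates so that all arrows point forward. Split $B$ along the grid of $\tilde a_1$. Split each resulting slab along the grid of $\tilde a_2(c_1,\cdot)$, where $c_1$ is its midpoint. Continue in this way and apply (12).

**(b)** Put $H=ha_{\max}$ and $W=2^{d+1}H$. Divide each $B_k$ into equal *coarse intervals* of length in $[L,2L]$, and call the interior division points *knots*. A multi-index $I$ selects one coarse interval in each direction. Let $\mathcal G_k(I)$ be the grid on $B_k$ of $\tilde a_k$, with its other arguments fixed at the midpoints of the selected intervals. This grid depends only on those $I_j$ with $j\to k$, which we call the *parent indices* of $k$.

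*Blocks and cores.* Let $\nu_k(I)\in\{0,\dots,2^d-1\}$ encode the parities of the parent indices of $k$. For a knot $s$ of $B_k$ and $i\in\{-1,0,1\}$, let $t_k^i(s,I)$ be the first point of $\mathcal G_k(I)$ in the interval

$$s+iW+\big[2\nu_k(I)H,\ (2\nu_k(I)+1)H\big].\tag{13}$$

Such a point exists because the grid spacing is at most $H$. For a given $s$, intervals (13) with different pairs $(i,\nu_k)$ are at least $H$ apart.

The *block* $B^I$ is the product of the selected coarse intervals, with each endpoint $s$ that is a knot moved to $t_k^0(s,I)$. Its *core* consists of those $x\in B^I$ for which fewer than $g$ coordinates $k$ satisfy $t_k^{-1}(s,I)\le x_k<t_k^1(s,I)$ for some knot $s$. The core is a union of cells of the product grid $\prod_k\mathcal G_k(I)$. We use these cells. By (12) they have the required accuracy.

*The cores are disjoint and cover almost everything.* The condition $x\in B^I$ is a system of equations $I_k=\Phi_k(I)$. Here $\Phi_k(I)$ is the index of the interval containing $x_k$ when $B_k$ is cut at the points $t_k^0(s,I)$. The function $\Phi_k$ depends only on the parent indices of $k$. It is constant unless $x_k\in[s,s+W)$ for some knot $s$, in which case we call $k$ *ambiguous* for $x$.

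If fewer than $g$ coordinates are ambiguous, they contain no cycle of $\tilde G$. The system then has exactly one solution, found by successive substitution, so $x$ lies in exactly one block. This applies to every point of a core, since $[s,s+W)\subseteq[t_k^{-1},t_k^1)$. Hence the cores are disjoint.

It also applies to every point that has fewer than $g$ coordinates within $2W$ of a knot, and such a point lies in the core of its block. The uncovered set $Z$ therefore has volume $O((h/L)^g|B|)$.

*Filling $Z$ without thin cells.* Cut $B$ through the midpoints of all coarse intervals, and consider one of the resulting boxes $D$. The indices of the blocks that meet $D$ differ by at most one in each coordinate. Among these blocks, $\nu_k$ therefore determines the parent indices of $k$.

The $k$th side of $D$ contains at most one knot $s$. Inside $D$, the faces of cores perpendicular to direction $k$ lie at the points $t_k^i(s,I)$. By (13), any two of these are equal or at least $H$ apart, and all are at least $H$ from the faces of $D$. These hyperplanes cut $D$ into boxes with all sides at least $H$, each contained in a core or in $Z$. Divide the boxes in $Z$ into cells with sides in $[H,2H]$. ■

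### 7.4 Proofs: MISE-Optimality

**Proof of Theorem 1.** *Lower bounds.* Let $x^\circ$ be an interior point with $\Gamma(x^\circ)>0$. By Lemma 3(a) and continuity, every sufficiently small cube $U$ centred there satisfies $\int_Ue\Delta^2\gtrsim h\int_Ue\Gamma$ for all trees and all large $n$. By Vitali's covering theorem, finitely many disjoint cubes of this kind cover $\{\Gamma>0\}$ up to arbitrarily small volume. Sum over them and apply Lemma 1(a). Categorizations with $R_n>(K+1)h^2$ satisfy the bound trivially.

For $\Gamma_2$, use Lemma 3(b) with $g=2$ in the same way. Its extra hypothesis is then vacuous.

*Upper bounds.* Fix $\eta>0$. Cut $\mathcal X$ by a fixed product grid into boxes on which each $A_{jk}$ varies by at most $\eta$, and each $a_j$ by a factor of at most two. In such a box $U$ choose a point $z$, and put $\gamma=\Gamma(z)+\eta$ and $r=\sqrt{h/\gamma}$. Call the pair $(j,k)$ *weak* if $A_{jk}(z)\le\Gamma(z)$. For weak pairs $A_{jk}\le\gamma$ on $U$. The other pairs contain no cycle, by the definition of $\Gamma$.

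Cut $U$ by a product grid into boxes $B$ with $|B_j|\in[ra_j(z),2ra_j(z)]$. On each $B$, obtain $\tilde a_k$ by fixing $x_j$ for every weak pair $(j,k)$. Then

$$|\log(\tilde a_k/a_k)|\le2d\gamma r=2d\sqrt{\gamma h},\qquad\varepsilon\le2h/r=2\sqrt{\gamma h}.$$

Applying Lemma 4(a) in every $B$ gives a tree with $\Delta\lesssim\sqrt{\gamma h}+O(h)$ on $U$. Thus

$$\int e\Delta^2\lesssim h\int e(\Gamma+2\eta)+o(h).$$

Apply Lemma 1(b) and let $\eta\to0$.

For general categorizations, repeat this with $\Gamma_2$ in place of $\Gamma$. The pairs that are not weak now contain no cycle of length two. Use Lemma 4(b) with $g=3$ and $L=h^{3/5}$. The additional squared misfit and the exceptional volume are both $O(h^{6/5})=o(h)$. ■

**Proof of Theorem 2.** Take $B=\mathcal X$ and $\tilde a_k=a_k$ in Lemma 4, so that $\varepsilon=O(h)$. If $g=\infty$, part (a) gives a tree with $\Delta=O(h)$, and Lemma 1 gives the result.

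Let $g<\infty$. The claim for trees follows from Theorem 1, since $\Gamma$ is continuous and positive somewhere. Lemma 4(b) with $L=h^{g/(g+2)}$, together with Lemma 1(b), gives

$$R_n^{\rm rect}-Kh^2\le h^2\,O\big(L^2+(h/L)^g\big)=O\big(h^{2+2g/(g+2)}\big).$$

For the lower bound take the cycle in Assumption 2. By continuity it has positive strength at an interior point. The graph $G$ has no other arrow between its vertices, since that would create a shorter cycle. Lemmas 3(b) and 1(a) now apply. ■

**Proof of Corollary 1.** The upper bounds follow from Lemma 1(a) and Theorem 2. The lower bounds follow from Lemma 3. ■

### 7.5 Proofs: Which Cases Occur

**Proof of Theorem 3.** Put $s_j=\partial_jm/\lambda=\pm1/a_j$. Equality of mixed partial derivatives gives $\lambda(\partial_js_k-\partial_ks_j)=s_j\partial_k\lambda-s_k\partial_j\lambda$. Hence, for any three coordinates, labelled $1,2,3$,

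$$s_1(\partial_2s_3-\partial_3s_2)+s_2(\partial_3s_1-\partial_1s_3)+s_3(\partial_1s_2-\partial_2s_1)=0.$$

Suppose that $4\le g<\infty$, and label the cycle in Assumption 2 as $1\to2\to\dots\to g\to1$. There are no other arrows between its vertices, so the identity becomes

$$s_1\,\partial_2s_3+s_3\,\partial_1s_2=0.$$

Neither $s_2$ nor $s_3$ depends on $x_g$. Differentiating in $x_g$ gives $\partial_gs_1\cdot\partial_2s_3=0$ everywhere. The cycle therefore has zero strength everywhere, a contradiction.

Example 1 gives $g=2$ and $g=\infty$. Example 2 gives $g=3$ when $d=3$. For $d>3$, add $x_4+\dots+x_d$ to its regression function, with the new covariates independent and uniform on $[0,1]$, and choose $\sigma^2$ so that $\lambda=1/Q$ still holds. No arrow leaves a new coordinate, so $g=3$. ■

**Proof of Theorem 4.** On $[0,1]^d$, with indices taken modulo $d$, define

$$M(x)=\big((1+x_{j+1})\cos x_j,\ (1+x_{j+1})\sin x_j\big)_{j=1}^d\in\mathbb R^{2d}.$$

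Then $|\partial_jM|^2=(1+x_{j+1})^2+1$. Let $m$ be the composition of $M$ with a similarity that maps its range into the interior of the probability simplex in $\mathbb R^{2d+1}$. Let $Y$ be the indicator vector of a class drawn with probabilities $m(X)$, so that $\sigma^2=1-|m|^2>0$.

Take $f$ proportional to $\sigma^2\prod_j|\partial_jm|$. Then $\lambda$ is constant, and $a_j$ is a strictly decreasing function of $x_{j+1}$ alone. Hence $G$ is a cycle of length $d$. ■
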